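# Capturing Polynomial Time without Order on Tabulated Higher-Order Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Higher-Order Datalog$^\neg$ on databases that are themselves higher-order, such as hypergraphs and Boolean functions. The input is unordered and is measured by the size of its truth tables. We prove that for every higher-order schema a syntactic fragment of the language captures PTIME under the well-founded semantics, and that stratified programs suffice. The hard case is that of input predicates whose arguments are individuals and sets, because trying all orderings then takes superpolynomial time. In this case our programs use only variables of these two types, together with numerals that are unrelated to the data; we show that the numerals cannot be dropped. The main step is that two finite Boolean algebras with arbitrary additional relations of arity at most $r$, where $r\ge2$, are isomorphic as soon as they satisfy the same first-order sentences with $7r+63$ variables. This rests on a new colouring theorem for permutation groups. It follows that fixed-point logic with counting captures PTIME on all expansions of finite Boolean algebras, and that canonical forms of Boolean functions under permutation of variables can be computed from truth tables in NC.

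## 1 Introduction

Charalambidis et al. (2019) proved that $(k+1)$-Order Datalog captures $k$-EXPTIME on ordered databases. Charalambidis et al. (2025) showed that, with negation and for $k\ge1$, the ordering assumption is unnecessary, and Charalambidis et al. (2026) obtained a corresponding result for space classes. The ordering is dispensed with by letting a predicate variable range over all binary relations and keeping those that are total orders. This search is affordable because the captured classes are large.

The question behind the ordering assumption, raised by Chandra and Harel (1982), concerns *feasible* queries: is there a language for exactly PTIME on unordered data? For first-order databases, Datalog$^\neg$ is not such a language, and neither is fixed-point logic with counting (Cai et al. 1992).

In this paper we ask the question for higher-order databases, whose predicates take relations as arguments. The basic example is a predicate on the subsets of $n$ individuals. Its truth table has $N=2^n$ entries, so a polynomial-time program can afford a fixed number of set variables. It cannot afford the $n!=N^{\Theta(\log\log N)}$ orderings, and a fixed number of sets has too few bits to name an arbitrary one. We show that polynomial time is captured nevertheless. Table 1 gives the picture.

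**Table 1.** Power of Datalog$^\neg$ under the well-founded semantics, with no order on the data. Time is measured in the size of the truth tables.

| Arguments of the input predicates | Argument types in the program | Numerals | Power |
|---|---|---|---|
| individuals (graphs) | $\iota$ | yes | $\subsetneq$ PTIME (Cai et al. 1992) |
| sets, and possibly individuals | $\iota,\ \iota\to o$ | no | $\subsetneq$ PTIME; all of PTIME on rigid inputs |
| sets, and possibly individuals | $\iota,\ \iota\to o$ | yes | PTIME |
| some larger type | those of the input, $\iota\to o$, $\iota\to\iota\to o$ | no | PTIME (after Grumbach and Vianu 1995) |

Our contributions are the following.

- We prove that the fragments in the last two rows capture PTIME, even when restricted to stratified programs (Theorem 4). Together they cover every higher-order schema. The numerals are an ordered set $1,\dots,n$ with no connection to the individuals, like the number sort of counting logics.

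- We prove that $7r+63$ set variables determine a database up to isomorphism, if its predicates have at most $r$ arguments ($r\ge2$), all individuals or sets (Theorem 2). Neither numerals nor counting are needed for this. Thus relations on a Boolean algebra, however they are chosen, have bounded Weisfeiler–Leman dimension for each fixed $r$.

- We prove that, after $r+10$ suitable sets are fixed, the automorphism group of any such database is built from symmetric groups by direct and wreath products (Theorem 1). The proof uses the classification of finite simple groups through one cited result (Seress 1997).

- We deduce that fixed-point logic with counting captures PTIME on expansions of finite Boolean algebras, and that canonical forms of tabulated hypergraphs can be computed in NC (Corollaries 2 and 3).

The closest work in database theory is by Grumbach and Vianu (1995), who capture PTIME on complex-object databases that are dense in their types. They build an ordering as a complex object, which requires types large enough to hold one. The last row of Table 1 is their argument in the present language. Ferrarotti et al. (2018) study recursion over sets on unordered first-order inputs and show that it can count.

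On the algorithmic side, Corneil and Goldberg (1984) canonize graphs combinatorially in time $2^{O(n)}$. Luks (1999) decides hypergraph isomorphism within this bound, and in NC for truth tables. Schweitzer and Wiebking (2019) compute canonical forms of hypergraphs in time $2^{O(n)}$. The last two algorithms compute with generating sets of permutation groups, which a program without an order cannot choose. We borrow from Luks the induction over sub-tables, and from Schweitzer and Wiebking the idea of replacing a sub-object by a simpler one with the same isomorphisms. In our construction groups occur only in the correctness proof.

Section 2 fixes the setting, Section 3 states the group-theoretic result, and Section 4 bounds the number of variables. Section 5 derives the expressibility results and Section 6 lists open problems. Appendix A proves the group-theoretic result and Appendix B the upper bounds.

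## 2 Programs over Higher-Order Databases: Preliminaries

We use the language of Charalambidis et al. (2025). A *predicate type* has the form $\rho_1\to\cdots\to\rho_j\to o$, and an *argument type* $\rho$ is $\iota$ or a predicate type. As in Charalambidis et al. (2019), $o$ itself is not used as an argument type. Over a finite set of individuals, $[\![\rho]\!]$ is the set of all objects of type $\rho$. In particular, the objects of type $\iota\to o$ are the sets of individuals.

Programs have the well-founded semantics of Bogaerts et al. (2024). A program is *stratified* if recursion passes neither through negation nor through a predicate constant inside an argument. The programs constructed in Section 5 are stratified and pass only variables as arguments. They can therefore be read as ordinary stratified programs over the sorts $[\![\rho]\!]$.

**Definition 1.** A *schema* $\sigma$ is a finite set of typed predicate constants. It is *higher-order* if some argument of one of them has a type other than $\iota$. It is *monadic* if every argument has type $\iota$ or $\iota\to o$. A *database* $D$ consists of a finite nonempty set $A$ of individuals and a two-valued interpretation of $\sigma$ over $A$. We write $n=|A|$. The *size* $\|D\|$ is $n$ plus the number of entries, true or false, in the truth tables of its predicates.

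**Definition 2.** Let $\mathrm{Arg}(\sigma)$ consist of $\iota$, $\iota\to o$, the argument types occurring at any depth in $\sigma$ and, if $\sigma$ is not monadic, $\iota\to\iota\to o$. A program is *$\sigma$-bounded* if its variables and the arguments of its predicates all have types in $\mathrm{Arg}(\sigma)$.

A *query* maps each database to a relation on it, of a fixed type whose argument types are in $\mathrm{Arg}(\sigma)$, and commutes with isomorphisms. It is in PTIME if membership of a tuple in the output is decidable in time polynomial in $\|D\|$. A program defines the query given by the true atoms of its output predicate in the well-founded model.

For monadic $\sigma$, a program *with numerals* is run on the extension $D^+$ of $D$ by new individuals $1,\dots,n$, with predicates for being a numeral and for the order of the numerals. Input predicates are false on arguments that involve numerals, and the output is read on $A$. Every automorphism of $D$ extends to $D^+$, so the data remain unordered.

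**Example 1.** A voting rule is a predicate `wins` of type $(\iota\to o)\to o$ that lists the winning coalitions. The following bounded program finds the pairs of voters that can be swapped without changing the rule.

```
add(S,X,Z) :- S(Z).
add(S,X,Z) :- Z=X.
differ(X,Y) :- not S(X), not S(Y), wins(add(S,X)), not wins(add(S,Y)).
twins(X,Y) :- not differ(X,Y), not differ(Y,X).
```

A harder query asks whether *some* symmetry of the rule maps `X` to `Y`. The obvious program guesses a permutation and is not bounded. Corollary 1 provides a bounded one. ∎

For a database $D$ over a monadic schema, the *power-set structure* $\mathfrak P(D)$ is the first-order structure whose elements are the subsets of $A$. We identify individuals with singletons. Its relations are the input predicates and the relations "$X\subseteq Y$", "$Z=X\cup Y$", "$X=\emptyset$", "$X=A$" and "$X$ is a singleton". Every nontrivial finite Boolean algebra with additional relations has this form.

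We use the following results on least fixed-point logic (LFP) over finite structures.

- **(F1)** On ordered structures LFP defines exactly the PTIME queries (Immerman 1986; Vardi 1982). So does Datalog with negated input predicates, given the first element, the last element and the successor relation (Papadimitriou 1985).
- **(F2)** Inflationary inductions are expressible in LFP (Gurevich and Shelah 1986). Every LFP formula is equivalent to a first-order formula that refers to the least fixed point of a single positive first-order formula (Immerman 1986).
- **(F3)** For each $k$, some LFP formula defines a total preorder on $k$-tuples in which two tuples are tied exactly when they satisfy the same first-order formulas with $k$ variables (Abiteboul and Vianu 1995; Dawar et al. 1995).

## 3 Simplifying the Symmetries of a Table

Fix $r\ge2$ and put $h=r+10$.

**Definition 3.** A *table* on a finite set $W$ assigns a label to each $r$-tuple of subsets of $W$. There is no bound on the number of labels. An *isomorphism* of tables is a bijection of the underlying sets that preserves labels.

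Fixing a bounded number of sets cannot remove all symmetries of a table, as a constant table shows. We aim instead to leave only symmetries of a very simple kind.

**Definition 4.** The *tree groups* form the smallest class of permutation groups that contains the group on one point and is closed under two operations:

- direct products, acting on the disjoint union of the domains;
- wreath products $K\wr\mathrm{Sym}(m)$, acting on $m$ copies of the domain of $K$.

A *frame* for a table $S$ on $W$ is an $h$-tuple $\chi$ of subsets of $W$ such that $\mathrm{Aut}(S,\chi)$, the group of automorphisms that preserve each set in $\chi$, is a tree group.

**Theorem 1.** *Every table on a nonempty finite set has a frame.*

The proof is in Appendix A. We need two properties of tree groups. For a permutation $g$ with $gX=X$, let $g^X$ be the identity on $X$ and equal to $g$ elsewhere. Call $X$ a *cut* of a group $K$ if $g^X\in K$ for every $g\in K$ with $gX=X$. The *prefixes* of an enumeration $a_1,\dots,a_w$ are the sets $X_i=\{a_1,\dots,a_i\}$ for $0\le i\le w$.

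**Lemma 1.** *Let $K$ be a tree group on $W$.*

*(a) A permutation of $W$ that maps every ordered pair of points into its own $K$-orbit belongs to $K$.*

*(b) Some enumeration of $W$ has only cuts of $K$ as prefixes.*

*Proof.* We use induction on the construction of $K$. For a direct product, a permutation as in (a) preserves the two domains, and the hypothesis applies to each. For (b), concatenate the two enumerations.

Let $K=K_0\wr\mathrm{Sym}(m)$. A permutation as in (a) permutes the copies. After composing it with an element of $K$, we may assume that it preserves each copy, and the hypothesis for $K_0$ applies there.

For (b), enumerate one copy after another, using the enumeration for $K_0$. A prefix $X$ consists of whole copies and at most one partial copy. If $gX=X$, then $g$ permutes those whole copies and preserves the partial one. We obtain $g^X$ by replacing $g$ with the identity on the whole copies and applying the hypothesis within the partial copy. Both changes stay in $K$. ∎

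Cuts allow isomorphisms that are each correct at one point to be combined.

**Lemma 2.** *Let $a_1,\dots,a_w$ be an enumeration of $W\ne\emptyset$ whose prefixes are cuts of $K$. Let $f_1,\dots,f_w:W\to W'$ be bijections in one coset $fK$, and put $a_i'=f_i(a_i)$. If $f_i(X_{i-1})=\{a'_1,\dots,a'_{i-1}\}$ for all $i$, then the map $a_i\mapsto a_i'$ belongs to $fK$.*

*Proof.* We construct $g_i\in fK$ that agrees with this map on $X_i$, starting from $g_1=f_1$. The element $e=g_{i-1}^{-1}f_i$ of $K$ preserves $X_{i-1}$, so $g_i=g_{i-1}e^{X_{i-1}}$ lies in $fK$. It agrees with $g_{i-1}$ on $X_{i-1}$ and with $f_i$ at $a_i$. ∎

## 4 Determining a Database with Boundedly Many Set Variables

Let $\sigma$ be monadic with arities at most $r$, and let $k\ge 7r+63=2r+5h+13$. Consider databases $D,D'$ with individuals $A,A'$, where $n=|A|$. Unprimed tuples come from $\mathfrak P(D)$ and primed ones from $\mathfrak P(D')$. Juxtaposition denotes concatenation, and set operations on tuples are componentwise.

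For tuples of equal length at most $k$, write $p\equiv_t p'$ if they satisfy the same first-order formulas with $k$ variables and quantifier rank at most $t$. We use the standard properties given by the $k$-pebble game:

- **(E1)** $\equiv_t$ persists when entries are deleted, repeated or reordered in the same way on both sides, within length $k$.
- **(E2)** If $p\equiv_{t+j}p'$ and $|p|+j\le k$, then for every $j$-tuple $z$ there is $z'$ with $pz\equiv_t p'z'$.

We shall show, by induction over parts of the database, that equivalence implies isomorphism. The difficulty is that each step introduces new parameters, while $k$ is fixed. The induction hypothesis therefore mentions only $h+2$ extra sets, and we first show that it extends by itself to more.

**Definition 5.** Let $S,S'$ be tables on $W\subseteq A$ and $W'\subseteq A'$. The pair $(p,p')$ *$t$-controls* $(S,S')$ if, whenever $|y|\le h+2$ and $py\equiv_t p'y'$, some isomorphism $S\to S'$ maps $y\cap W$ to $y'\cap W'$.

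**Adding parameters:** Put $\delta=2n+h+1$.

**Lemma 3.** *Suppose that $(p,p')$ $t$-controls $(S,S')$, that $|pz|+h+3\le k$, and that $pz\equiv_{t+\delta}p'z'$. Then there is an isomorphism $f:S\to S'$ with $pza\equiv_t p'z'f(a)$ for every $a\in W$.*

*Proof.* If $W=\emptyset$, apply Definition 5 with $y$ empty. Otherwise take a frame $\chi$ for $S$, and an enumeration $a_1,\dots,a_w$ of $W$ whose prefixes are cuts of $K=\mathrm{Aut}(S,\chi)$. By (E2) there is $\chi'$ with $pz\chi X_0\equiv_{t+2n}p'z'\chi'X_0'$, where $X_0=X_0'=\emptyset$.

For $i=1,\dots,w$, use (E2) to obtain
$$pz\chi X_{i-1}a_iX_i\ \equiv_{t+2(n-i)}\ p'z'\chi'X'_{i-1}a'_iX'_i, \tag{1}$$
and delete $X_{i-1}$, $a_i$ and their counterparts before the next step. The atomic formulas force $a_i'$ to be an individual and $X_i'=X'_{i-1}\cup\{a_i'\}$.

Apply Definition 5 to (1) with $y=\chi X_{i-1}a_i$. Inductively, all $a'_i$ lie in $W'$, and we obtain isomorphisms $f_i:S\to S'$ that map $\chi$ to $\chi'\cap W'$, $X_{i-1}$ to $X'_{i-1}$, and $a_i$ to $a'_i$. They lie in one coset of $K$. By Lemma 2 the map $f(a_i)=a_i'$ is an isomorphism, and (1) gives the required equivalences. ∎

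**Preserving the types of pairs:** Put $\delta'=n(\delta+2)+1$.

**Lemma 4.** *If $|p|+2h+8\le k$ and $p\equiv_{t+\delta'}p'$, then there is a bijection $f:A\to A'$ with $pab\equiv_t p'f(a)f(b)$ for all $a,b\in A$.*

*Proof.* For $W\subseteq A$, let $\Gamma_W$ be the following table on $W$. A tuple whose first two entries are individuals $a,b$ is labelled by the $\equiv_t$-type of $pab$, and all other tuples are blank. Define $\Gamma'_{W'}$ from $p'$ in the same way. Put $u_j=t+j(\delta+2)$. We show by induction on $j=|W|$ that $(pW,p'W')$ $u_j$-controls $(\Gamma_W,\Gamma'_{W'})$ for every $W'$.

Let $pWy\equiv_{u_j}p'W'y'$ with $|y|\le h+2$. If $W$ is empty then so is $W'$, and there is nothing to prove. Otherwise choose $a\in W$ and put $V=W\setminus\{a\}$. By (E2),
$$pVWya\equiv_{u_{j-1}+\delta}p'V'W'y'a'$$
for some $a'\in W'$, with $V'=W'\setminus\{a'\}$. These tuples have length at most $|p|+h+5$.

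By the induction hypothesis and Lemma 3, there is an isomorphism $f:\Gamma_V\to\Gamma'_{V'}$ with $pyab\equiv_t p'y'a'f(b)$ for all $b\in V$. Extend it by $f(a)=a'$. These equivalences, together with $pya\equiv_t p'y'a'$, show that $f$ preserves the labels of the pairs involving $a$, and membership in the sets of $y$. This completes the induction.

Finally $pA\equiv_{u_n}p'A'$ by (E2), and the case $W=A$ gives the lemma. ∎

**Assembling the database:** Let $T$ be the table on $A$ that labels an $r$-tuple $x$ by the set of input predicates true of it, where a predicate with fewer arguments reads an initial segment of $x$. Define $T'$ from $D'$. The isomorphisms $T\to T'$ are exactly the isomorphisms $D\to D'$.

For $r$-tuples $L,U$, let $T_{LU}$ agree with $T$ on the tuples $x$ with $L\subseteq x\subseteq U$, and be blank elsewhere. Put $t_j=(j+1)(\delta'+2h+3)$.

**Lemma 5.** *Let $L\subseteq U$ and $j=\sum_{m=1}^r|U_m\setminus L_m|$. For all $L',U'$, the pair $(LU,L'U')$ $t_j$-controls $(T_{LU},T'_{L'U'})$.*

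*Proof.* We use induction on $j$. Let $LUy\equiv_{t_j}L'U'y'$ with $|y|\le h+2$.

If $j=0$, then $L=U$ and $L'=U'$. Each table has one non-blank entry, and $T(L)=T'(L')$. Lemma 4 gives a bijection that maps $Ly$ to $L'y'$, as required.

If $j>0$, choose $m$ and $a\in U_m\setminus L_m$. Let $\alpha_0$ be $LU$ with $U_m$ replaced by $Z_0=U_m\setminus\{a\}$. Let $\alpha_1$ be $LU$ with $L_m$ replaced by $Z_1=L_m\cup\{a\}$. The non-blank entries of $T_{LU}$ are those of $T_{\alpha_0}$ together with those of $T_{\alpha_1}$. Choose frames $\chi_0,\chi_1$ for these two tables and put
$$p=LU\,y\,a\,Z_0Z_1\,\chi_0\chi_1 .$$
Then $|p|\le 2r+3h+5$, so $|p|+2h+8\le k$.

By (E2), $L'U'y'$ extends to a tuple $p'$ with $p\equiv_{t_{j-1}+\delta'}p'$. The corresponding tuples $\alpha_0',\alpha_1'$ split $T'_{L'U'}$ in the same way, at $a'$. Lemma 4 gives a bijection $f$ with
$$pbc\equiv_{t_{j-1}}p'f(b)f(c)\qquad\text{for all }b,c\in A.$$
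In particular $f$ maps $y$ to $y'$.

Fix $i\in\{0,1\}$. For each pair $b,c$, apply the induction hypothesis to $\alpha_i$ with the $h+2$ extra sets $\chi_ibc$. It yields an isomorphism $g_{bc}:(T_{\alpha_i},\chi_i)\to(T'_{\alpha'_i},\chi'_i)$ that agrees with $f$ at $b$ and $c$.

Let $g$ be any one of these isomorphisms. On each pair $(b,c)$, the permutation $g^{-1}f$ agrees with $g^{-1}g_{bc}$, an element of the tree group $\mathrm{Aut}(T_{\alpha_i},\chi_i)$. By Lemma 1(a), $g^{-1}f$ belongs to that group. So $f$ is an isomorphism $T_{\alpha_i}\to T'_{\alpha_i'}$. As this holds for both values of $i$, $f$ is an isomorphism $T_{LU}\to T'_{L'U'}$. ∎

We arrive at the main structural result.

**Theorem 2.** *Let $\sigma$ be monadic with arities at most $r$, where $r\ge 2$. Let $\ell\ge0$ and $k=7r+63+\ell$. There is a bound $t=O(n^3)$, with a constant depending only on $r$, such that whenever $\ell$-tuples $z$ in $\mathfrak P(D)$ and $z'$ in $\mathfrak P(D')$ satisfy the same formulas with $k$ variables and quantifier rank at most $t$, some isomorphism $D\to D'$ maps $z$ to $z'$.*

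*Proof.* Take $t=t_{rn}+\delta+2r$. Let $L=(\emptyset,\dots,\emptyset)$ and $U=(A,\dots,A)$, and define $L',U'$ likewise. Then $LUz\equiv_{t_{rn}+\delta}L'U'z'$ by (E2), and $(LU,L'U')$ $t_{rn}$-controls $(T,T')$ by Lemma 5. The isomorphism given by Lemma 3 preserves membership in the sets of $z$. ∎

## 5 Expressive Power of Bounded Programs

We first turn Theorem 2 into a definition of an ordered copy of the database. The schema $\sigma$ is monadic throughout Section 5.1.

### 5.1 Defining a canonical copy

**From formulas to programs:** The following lemma allows us to work in LFP.

**Lemma 6.** *Every LFP formula over $\mathfrak P(D)$ is equivalent to a stratified $\sigma$-bounded program. The same holds over $\mathfrak P(D^+)$ for programs with numerals.*

*Proof.* The relations of the power-set structure, and all relations first-order definable from them, are defined by non-recursive rules with negation. By (F2) it remains to define the least fixed point of a first-order formula $\varphi(R,\bar X)$ that is positive in $R$.

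Put $\varphi$ in negation normal form and introduce a predicate for each subformula, identifying the predicate for $\varphi$ with $R$. Subformulas without $R$ go to lower strata. Conjunction, disjunction and existential quantification have the usual positive rules. If `q` stands for $\theta(\bar X,Y)$, then $\forall Y\,\theta$ is defined by `p` below, where `Xs` abbreviates $\bar X$.

```
p(Xs) :- is_empty(L), is_full(U), all(Xs,L,U).
all(Xs,L,U) :- same(L,U), q(Xs,L).
all(Xs,L,U) :- split(L,U,L1,U1), all(Xs,L1,U), all(Xs,L,U1).
```

Here `split` is the first-order condition that $L\subseteq U$ and that, for some $a\in U\setminus L$, we have $L_1=L\cup\{a\}$ and $U_1=U\setminus\{a\}$. For $L\subseteq U$, induction on $|U\setminus L|$ shows that `all(Xs,L,U)` is derived exactly when `q(Xs,Y)` is derived for every $Y$ between $L$ and $U$. All recursion is positive, so this stratum computes the least fixed point. ∎

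**Ordering the orbits:** By Theorem 2 with $D'=D$, the preorder (F3) ties two $\ell$-tuples exactly when an automorphism maps one to the other. Here we take $k=7r+63+\ell$ and pad tuples by repeating an entry. If $D$ is *rigid*, that is, has no nontrivial automorphism, the case $\ell=1$ orders $\mathfrak P(D)$, and (F1) applies. With Lemma 6 we obtain the following.

**Corollary 1.** *Let $\sigma$ be monadic. For every $\ell\ge1$, a stratified $\sigma$-bounded program without numerals defines a total preorder on $\ell$-tuples of sets whose classes are the automorphism orbits. On rigid databases such programs express every PTIME query.*

By contrast, no LFP formula orders all rigid first-order structures (Gurevich and Shelah 1996).

**Recognizing cuts:** Let $G=\mathrm{Aut}(D)$, and let $G_\chi$ be the stabilizer of an $h$-tuple $\chi$. If $g\in G_\chi$ preserves $X$, then $g^X$ preserves $\chi$ and maps an $r$-tuple $x$ to $(x\cap X)\cup(gx\setminus X)$. So $X$ is a cut of $G_\chi$ if and only if
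$$T(x)=T\big((x\cap X)\cup(\tilde x\setminus X)\big)\quad\text{whenever }\chi Xx\text{ and }\chi X\tilde x\text{ lie in one }G\text{-orbit}.$$
This condition is definable in LFP.

Call $(\chi,X)$ *live* if $X$ is a cut of $G_\chi$ and either $X=A$ or $(\chi,X\cup\{a\})$ is live for some $a\notin X$. This is a positive induction. By Theorem 1 and Lemma 1(b), some pair $(\chi,\emptyset)$ is live.

**Selecting enumerations:** Let $V_0$ be the set of live pairs $(\chi,\emptyset)$. For $i=1,\dots,n$, consider the triples $(\chi,X,a)$ such that $(\chi,X)\in V_{i-1}$, $a\notin X$, and $(\chi,X\cup\{a\})$ is live. Let $E_i$ consist of those that are least in the orbit preorder, and put
$$V_i=\{(\chi,X\cup\{a\}) : (\chi,X,a)\in E_i\}.$$
With $i$ ranging over the numerals, this is an inflationary induction. Liveness ensures that every $E_i$ is nonempty, and each $E_i$ lies in a single $G$-orbit.

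Call an enumeration $a_1,\dots,a_n$ *selected* if, for some $\chi$, we have $(\chi,X_{i-1},a_i)\in E_i$ for all $i$. One exists, as we see by tracing back from an element of $V_n$.

Let $(a_i)$ and $(a_i')$ be selected, with witnesses $\chi$ and $\chi'$. For each $i$, some $f_i\in G$ maps $(\chi,X_{i-1},a_i)$ to $(\chi',X'_{i-1},a'_i)$. The $f_i$ lie in one coset of $G_\chi$, and the $X_i$ are cuts of $G_\chi$. By Lemma 2, $a_i\mapsto a_i'$ is an automorphism. Hence the renaming $a_i\mapsto i$ produces the same database $D^*$ on the numerals for every selected enumeration.

**Copying the database:** We never store a selected enumeration. Instead we follow one while copying a single tuple of sets. Let $R_0$ contain $(\chi,\emptyset,\bar\emptyset,\bar\emptyset)$ for each $(\chi,\emptyset)\in V_0$, where $\bar\emptyset$ is the $r$-tuple of empty sets. Whenever $(\chi,X,x,v)\in R_{i-1}$, $(\chi,X,a)\in E_i$ and $J\subseteq\{1,\dots,r\}$, put into $R_i$ the tuple obtained by adding $a$ to $X$ and, for each $m\in J$, adding $a$ to $x_m$ and $i$ to $v_m$.

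Then $R_n$ contains $(\chi,A,x,v)$ for some $\chi$ exactly when a selected enumeration renames $x$ to $v$. So the label of $v$ in $D^*$ is $T(x)$, for any such $x$. Since formulas respect isomorphisms, we have proved the following.

**Theorem 3.** *For every monadic schema there are LFP formulas that define in $\mathfrak P(D^+)$ a database $D^*\cong D$ on the numerals. Isomorphic databases yield the same $D^*$.*

### 5.2 Capturing polynomial time

**Theorem 4.** *Let $\sigma$ be a higher-order schema. Under the well-founded semantics, the $\sigma$-bounded programs, with numerals if $\sigma$ is monadic, define exactly the queries computable in time polynomial in $\|D\|$. The same holds for the stratified ones.*

*Proof.* Appendix B shows that these programs can be evaluated in polynomial time. Conversely, let $\mathcal Q$ be a PTIME query.

Suppose that $\sigma$ is monadic and $\mathcal Q$ is Boolean. The lexicographic order on sets of numerals is first-order definable, so Theorem 3 defines an ordered copy of $\mathfrak P(D)$. It has $2^n$ elements, and $\|D\|=2^{O(n)}$. By (F1), an LFP sentence evaluates $\mathcal Q$ on the copy, and Lemma 6 gives a stratified program.

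If $\mathcal Q$ has arguments, add them to the database as unary predicates. Apply the Boolean case to the enlarged schema, and then replace these predicates by free variables.

Suppose that $\sigma$ is not monadic. As in Charalambidis et al. (2025), an existential variable `Ord` of type $\iota\to\iota\to o$ ranges over the total orders of $A$. By induction on $\rho\in\mathrm{Arg}(\sigma)$, non-recursive rules define from `Ord` the lexicographic order on $[\![\rho]\!]$, with its endpoints and successor relation. The size $\|D\|$ is polynomial in the size of the largest of these sorts. By (F1), one further stratum defines $\mathcal Q$, with `Ord` as an extra argument. The answer does not depend on `Ord`, because $\mathcal Q$ commutes with isomorphisms. ∎

The numerals serve as working memory when the database is very symmetric. Appendix B shows that they are needed.

**Proposition 1.** *For every monadic higher-order schema $\sigma$, some PTIME query is not defined by any $\sigma$-bounded program without numerals.*

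In fixed-point logic with counting over $\mathfrak P(D)$, the number sort is $\{0,\dots,2^n\}$. It represents sets of numerals in binary, and their bits are definable by (F1). The construction of Section 5.1 uses sets of individuals and sets of numerals separately, so it can be carried out in that logic.

**Corollary 2.** *For every fixed vocabulary of additional relations, fixed-point logic with counting captures PTIME on the class of all expansions of finite Boolean algebras.*

The bound on the quantifier rank in Theorem 2 gives a parallel algorithm.

**Corollary 3.** *For every monadic higher-order schema, a canonical form can be computed from the truth tables by uniform unbounded fan-in circuits of polynomial size and depth $O(\log^3\|D\|)$. In particular, this holds for Boolean functions under permutation of variables.*

*Proof.* Preorder the $k$-tuples of sets by atomic type and refine repeatedly. Two tuples are compared first by their current classes and then, for $j=1,\dots,k$, by the sets of classes obtained by changing entry $j$. Two sets of classes are compared at the least class on which they differ. Each round is first-order, and after $t$ rounds the classes are those of $\equiv_t$.

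By Theorem 2, $O(n^3)$ rounds give an isomorphism-invariant order on the orbits used in Section 5.1. Liveness and the relations $E_i$ and $R_i$ take $O(n)$ more first-order rounds. Each round has constant depth and size $2^{O(n)}$, and $n\le\log_2\|D\|$. ∎

## 6 Conclusions and Future Work

On higher-order databases given by truth tables, polynomial time can be captured with no order on the data. For monadic schemas this needs numerals, and it works because a bounded number of sets reduces every automorphism group to a tree group.

The size measure matters. If a database lists only its true atoms, then hypergraphs include graphs at their usual size, and we are back at the problem of Chandra and Harel, which our results do not settle.

Three questions seem worth pursuing. The first is the least number of variables that determines a hypergraph; our bound of $77$ has not been optimized. The second is whether the linear programs of Charalambidis et al. (2026), bounded as here, capture nondeterministic logarithmic space on monadic higher-order databases. The third is whether Theorem 2 survives when the Boolean algebra is weakened to a vector space over $\mathbb F_2$, with symmetric difference as its only operation.

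## References

Abiteboul, S. and Vianu, V. 1995. Computing with first-order logic. *J. Comput. Syst. Sci.* 50.

Bogaerts, B., Charalambidis, A., Chatziagapis, G., Kostopoulos, B., Pollaci, S. and Rondogiannis, P. 2024. The stable model semantics for higher-order logic programming. *Theory Pract. Log. Program.* 24.

Cai, J.-Y., Fürer, M. and Immerman, N. 1992. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12.

Cameron, P. J., Neumann, P. M. and Saxl, J. 1984. On groups with no regular orbits on the set of subsets. *Arch. Math.* 43.

Chandra, A. and Harel, D. 1982. Structure and complexity of relational queries. *J. Comput. Syst. Sci.* 25.

Charalambidis, A., Nomikos, C. and Rondogiannis, P. 2019. The expressive power of higher-order Datalog. *Theory Pract. Log. Program.* 19.

Charalambidis, A., Kostopoulos, B., Nomikos, C. and Rondogiannis, P. 2025. The power of negation in higher-order Datalog. arXiv, July 2025.

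Charalambidis, A., Kostopoulos, B. and Rondogiannis, P. 2026. From time to space: the impact of linearity in higher-order Datalog. arXiv:2606.02394.

Corneil, D. and Goldberg, M. 1984. A non-factorial algorithm for canonical numbering of a graph. *J. Algorithms* 5.

Dawar, A., Lindell, S. and Weinstein, S. 1995. Infinitary logic and inductive definability over finite structures. *Inf. Comput.* 119.

Dixon, J. D. and Mortimer, B. 1996. *Permutation Groups*. Springer.

Dolfi, S. 2000. Orbits of permutation groups on the power set. *Arch. Math.* 75.

Ferrarotti, F., Van den Bussche, J. and Virtema, J. 2018. Expressivity within second-order transitive-closure logic. arXiv:1804.05926.

Grumbach, S. and Vianu, V. 1995. Tractable query languages for complex object databases. *J. Comput. Syst. Sci.* 51.

Gurevich, Y. and Shelah, S. 1986. Fixed-point extensions of first-order logic. *Ann. Pure Appl. Logic* 32.

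Gurevich, Y. and Shelah, S. 1996. On finite rigid structures. *J. Symb. Log.* 61.

Immerman, N. 1986. Relational queries computable in polynomial time. *Inf. Control* 68.

Luks, E. M. 1999. Hypergraph isomorphism and structural equivalence of Boolean functions. *STOC*.

Papadimitriou, C. H. 1985. A note on the expressive power of Prolog. *Bull. EATCS* 26.

Sabatini, L. 2024. On stabilizers in finite permutation groups. arXiv:2411.18534.

Schweitzer, P. and Wiebking, D. 2019. A unifying method for the design of algorithms canonizing combinatorial objects. *STOC*. arXiv:1806.07466.

Seress, Á. 1997. Primitive groups with no regular orbits on the set of subsets. *Bull. London Math. Soc.* 29.

Vardi, M. Y. 1982. The complexity of relational query languages. *STOC*.

## Appendix A: Proofs of Section 3

We prove Theorem 1 by repeatedly merging points into classes, and using inequivalent colourings of a class as the colours of the merged point. This device is familiar from work on set stabilizers (Dolfi 2000; Sabatini 2024). Here we must determine the stabilizer as a permutation group, including the way its large alternating factors are linked.

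Let $G$ be a permutation group on a finite set $\Omega$. We write $G_E$ and $G_x$ for the stabilizers of a set $E$ and a colouring $x$, and $G[E]$ for the group induced on $E$ by $G_E$. A *block* is a nonempty set whose images are pairwise equal or disjoint. A *$d$-colouring* takes values in $\{1,\dots,d\}$. Put $d=32$ and $C=d^2=2^{10}$.

We use the following results. The last two items are standard (Dixon and Mortimer 1996).

- **(G1)** A primitive group of degree greater than $32$ that does not contain the alternating group has a subset with trivial stabilizer (Seress 1997, sharpening Cameron et al. 1984). Hence a primitive group has a $d$-colouring with trivial stabilizer, unless it has degree greater than $d$ and contains the alternating group.
- **(G2)** Join two points if some 3-cycle in $G$ moves both. The connected components, which we call *alternating classes*, form a $G$-invariant partition, and $G$ contains $\mathrm{Alt}(B)$ for each class $B$.
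- **(G3)** A minimal normal subgroup is a direct product of isomorphic simple groups. If these are nonabelian, every normal subgroup of the product is the product of some of them. For $b\ge7$, every automorphism of $\mathrm{Alt}(b)$ is induced by $\mathrm{Sym}(b)$.

**Definition 6.** $G$ is *collapsible* if there are a $G$-invariant partition of $\Omega$ with at least one non-singleton class, and a $d$-colouring $u$ equal to $1$ on the singleton classes, such that $G_u[B]$ is trivial for every class $B$.

Two observations will be used.

- **(C1)** If $|\Omega|\ge2$ and some $d$-colouring has trivial stabilizer, then $G$ is collapsible. Take the partition with one class.
- **(C2)** If $E$ is a block and $G[E]$ is collapsible, then so is $G$. Copy the partition and colouring of $E$ to each image of $E$ along a chosen element of $G$, and make the remaining points singletons of colour $1$. The resulting partition is $G$-invariant. An element that preserves a class inside an image of $E$ preserves that image, so the condition on $G_u[B]$ is inherited.

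**Lemma 7.** *If $|\Omega|\ge2$ and $G$ is not collapsible, then $G$ contains a 3-cycle.*

*Proof.* We use induction on $|\Omega|$. The primitive case follows from (G1) and (C1). Otherwise let $\mathcal E$ be the partition into orbits if $G$ is intransitive, and a system of maximal proper blocks if $G$ is transitive. Each $E\in\mathcal E$ is a proper block, and $G[E]$ is transitive.

Let $|E|\ge2$. By (C2) and the induction hypothesis, $G[E]$ contains a 3-cycle. Its alternating classes therefore have a common size at least $3$. By (C1) and (C2), this size exceeds $d$.

Let $N_E=\prod_B\mathrm{Alt}(B)$, the product being over these classes. Its factors are nonabelian simple groups that $G[E]$ permutes transitively, so $N_E$ is a minimal normal subgroup of $G[E]$. Its centralizer in $\mathrm{Sym}(E)$ is trivial. Two normal subgroups that meet trivially commute, so
$$\text{every nontrivial normal subgroup of }G[E]\text{ contains }N_E. \tag{2}$$
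Let $N$ be the kernel of the action of $G$ on $\mathcal E$.

*Case $N=1$.* By (C1), $G\ne1$. So $G$ is transitive and acts faithfully and primitively on $\mathcal E$, whose blocks have at least two points. A $d$-colouring of $\mathcal E$ with trivial stabilizer would give one of $\Omega$. By (G1), $G$ therefore acts on $\mathcal E$ as $\mathrm{Alt}(m)$ or $\mathrm{Sym}(m)$, where $m=|\mathcal E|>d$.

Thus $G_E$ is $\mathrm{Alt}(m-1)$ or $\mathrm{Sym}(m-1)$. Its proper quotients are abelian and $G[E]$ is not, so it acts faithfully on $E$. Comparing orders gives $|E|\ge m-1$. Number the blocks $0,\dots,m-1$. Give colour $2$ to exactly $j$ points of block $j$, and colour $1$ to the rest. The stabilizer of this colouring lies in $N=1$, contradicting (C1).

*Case $N\ne1$.* Take a minimal normal subgroup $M=M_1\times\cdots\times M_c$ of $G$ inside $N$, with the $M_j$ simple and isomorphic. By (2), each $M[E]$ is trivial or contains $N_E$. The latter happens at least once, so the $M_j$ are nonabelian.

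When $M[E]$ is nontrivial, it is the direct product of the nontrivial images of the $M_j$. Its normal subgroup $N_E$ is a product of some of these images. Any remaining image would centralize $N_E$, so there is none. Consequently each $M_j$ acts on each $E$ either trivially or as $\mathrm{Alt}(B)$ for one class $B$, and different $j$ give different $B$.

The sets of points moved by the $M_j$ are therefore disjoint, and $G$ permutes them. Let $S$ be the set moved by $M_1$. It is a block, and $G_S$ normalizes $M_1$. Write $S=B_1\cup\dots\cup B_e$, where $M_1$ acts faithfully as the alternating group on each $B_i$. These sets have a common size $b>d$. If $e=1$, then $M_1$ contains a 3-cycle and we are done.

Suppose that $e\ge2$. By (G3) the actions of $M_1$ on the $B_i$ are isomorphic. Call the $B_i$ *rows*, and put two points in the same *column* if they have the same stabilizer in $M_1$. Then $S$ is a grid with $e$ rows and $b$ columns, and $G_S$ permutes the rows and permutes the columns.

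If $e\ge b$, number the columns $0,\dots,b-1$. Give colour $2$ to exactly $j$ points of column $j$, and colour $1$ to the rest. An element that preserves this colouring preserves each column, so if it preserves a row it fixes that row pointwise. The partition into rows thus makes $G[S]$ collapsible. If $e<b$, exchange rows and columns. In both cases (C2) gives a contradiction. ∎

We next record that tree groups are closed under substitution.

**Lemma 8.** *Let $H$ be a tree group on a set $\mathcal B$. For each orbit $O$ of $H$, let $L_O$ be a tree group on a set $F_O$. Then the permutations*
$$(B,i)\mapsto(\pi B,\lambda_B\, i),\qquad \pi\in H,\quad\lambda_B\in L_O\ \text{ for }B\in O, \tag{3}$$
*of $\bigcup_O O\times F_O$ form a tree group.*

*Proof.* We use induction on $H$. On one point the resulting group is $L_O$. For a direct product it is the direct product of the two resulting groups. For $H_0\wr\mathrm{Sym}(m)$ it is the wreath product of the group resulting from $H_0$ with $\mathrm{Sym}(m)$. ∎

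Merging points enlarges the alphabet of a table, so we allow the number of colours to vary. Let $s:\Omega\to\{1,2,\dots\}$ be constant on the orbits of $G$. An *$s$-colouring* $x$ satisfies $1\le x(i)\le s(i)$ for all $i$. Call $G$ *$s$-saturated* if it contains every permutation that maps each point and each $s$-colouring into its own $G$-orbit.

**Lemma 9.** *If $\Omega\neq\emptyset$ and $G$ is $s$-saturated, then the stabilizer in $G$ of some $Cs$-colouring is a tree group.*

*Proof.* We use induction on $|\Omega|$, the case of one point being trivial. For $|\Omega|\ge2$ we construct:

- an $s$-saturated subgroup $K\le G$;
- a $K$-invariant partition $\mathcal B$ with fewer than $|\Omega|$ classes;
- a $K$-invariant family of *admissible* $Cs$-colourings of the classes.

Write $L_B=K[B]$, and let $\bar s(B)$ be the number of $L_B$-orbits on the $s$-colourings of $B$. We require:

1. $L_B$, extended by the identity outside $B$, is contained in $K$.
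2. The stabilizer in $L_B$ of each admissible colouring of $B$ is a tree group.
3. The admissible colourings of $B$ form at least $C\bar s(B)$ orbits under $L_B$.
4. If a colouring $\chi$ of $\Omega$ is admissible on every class, then $G_\chi\le K$.

*Case 1: $G$ is collapsible.* Take $\mathcal B$ and $u$ from Definition 6 and put $K=G_u$. This group is $s$-saturated, because a permutation that preserves its point orbits preserves $u$. Every $L_B$ is trivial, which gives conditions 1 and 2.

On singleton classes admit all colourings. On the other classes admit those $y$ with $y(i)\equiv u(i)\pmod d$ for all $i$. Such a class has $d^{|B|}\prod_{i\in B}s(i)\ge C\bar s(B)$ admissible colourings, so condition 3 holds. Condition 4 holds because $\mathcal B$ is $G$-invariant and $\chi$ determines $u$ on the non-singleton classes.

*Case 2: $G$ contains a transposition.* Let $K=G$, and put distinct points $i,j$ in the same class if $(i\ j)\in G$. Then $L_B=\mathrm{Sym}(B)\le G$. Admit all colourings. Their stabilizers are direct products of symmetric groups. With $b=|B|$, and $s$ the common value on $B$, condition 3 is the inequality
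$$\binom{Cs+b-1}{b}\ge C\binom{s+b-1}{b}.$$
It holds because the quotient of the two binomial coefficients is $\prod_{j=0}^{b-1}\frac{Cs+j}{s+j}\ge C$.

*Case 3: neither case applies.* By Lemma 7, $G$ contains a 3-cycle. Let $\mathcal B$ consist of the alternating classes. Consider a class $B$ of size $b\ge3$, and let $s$ be the common value on it.

We claim that $b\le s$. Otherwise, let $\tau$ be a transposition within $B$. Every $s$-colouring $x$ is fixed by some transposition $\tau'$ within $B$, so $\tau x=\tau\tau'x$ lies in the $\mathrm{Alt}(B)$-orbit of $x$. Since $\tau$ also preserves the point orbits, saturation gives $\tau\in G$, which is excluded.

We can therefore fix an $s$-colouring $w$ that maps each class $B$ bijectively onto $\{1,\dots,|B|\}$. The group $\Lambda=\prod_B\mathrm{Alt}(B)$ is normal in $G$. Put $K=\Lambda G_w$. An element of $G_w$ that preserves a class fixes it pointwise, so $L_B=\mathrm{Alt}(B)$ and condition 1 holds. The group $K$ is $s$-saturated: a permutation $f$ as in the definition lies in $G$ and satisfies $fw=gw$ for some $g\in K$, so $f\in gG_w\subseteq K$.

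The *pattern* of an injective colouring of $B$ is obtained by replacing its $j$-th smallest value by $j$. Admit the injective colourings whose pattern lies in the $\mathrm{Alt}(B)$-orbit of $w|_B$. This family is $K$-invariant, since $K$ preserves the set $\Lambda w$. Its members have trivial stabilizers, which gives condition 2. If $\chi$ is admissible on all classes, their patterns form a colouring $\lambda w$ with $\lambda\in\Lambda$. Hence $G_\chi\le\lambda G_w\lambda^{-1}\le K$, which is condition 4.

Condition 3 is immediate for singletons. For $3\le b\le s$, the number of admissible orbits is
$$\binom{Cs}{b}\ \ge\ \Big(\frac C2\Big)^{b}\binom{2s}{b}\ \ge\ 2C\binom{s+b-1}{b}\ \ge\ C\bar s(B),$$
where the last step uses that each $\mathrm{Sym}(B)$-orbit contains at most two $\mathrm{Alt}(B)$-orbits.

*The induction step.* Let $\bar K$ be the group induced by $K$ on $\mathcal B$. Choose a class $F_O$ in each orbit $O$ of $\bar K$. Identify each $B\in O$ with $\{B\}\times F_O$ along a chosen element of $K$. By condition 1, $K$ consists exactly of the maps (3) with $\pi\in\bar K$ and $\lambda_B\in L_{F_O}$.

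Number the $L_{F_O}$-orbits of $s$-colourings of $F_O$. Every $s$-colouring $x$ of $\Omega$ then induces an $\bar s$-colouring $\bar x$ of $\mathcal B$. Two colourings $x,y$ lie in one $K$-orbit exactly when $\bar x,\bar y$ lie in one $\bar K$-orbit.

It follows that $\bar K$ is $\bar s$-saturated. Indeed, suppose that $\pi$ maps each class and each $\bar s$-colouring into its own $\bar K$-orbit. Then $(B,i)\mapsto(\pi B,i)$ maps each point and each $s$-colouring into its own $K$-orbit. So this map lies in $K$, and $\pi\in\bar K$.

By the induction hypothesis, $\bar K_{\bar\chi}$ is a tree group for some $C\bar s$-colouring $\bar\chi$ of $\mathcal B$. By condition 3, choose admissible colourings $y_{O,1},\dots,y_{O,C\bar s(F_O)}$ of $F_O$ in distinct orbits. For $B\in O$ put
$$\chi(B,i)=y_{O,\bar\chi(B)}(i).$$
By condition 4, $G_\chi=K_\chi$. This group consists of the maps (3) in which $\pi\in\bar K_{\bar\chi}$ and each $\lambda_B$ fixes $y_{O,\bar\chi(B)}$. By condition 2 and Lemma 8, it is a tree group. ∎

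*Proof of Theorem 1.* An $r$-tuple of sets is the same thing as a $2^r$-colouring. A permutation that maps each such tuple into its own orbit under $\mathrm{Aut}(S)$ preserves the table $S$. So $\mathrm{Aut}(S)$ is $s$-saturated for the constant function $s=2^r$. Lemma 9 gives a colouring with $C2^r=2^h$ colours, that is, an $h$-tuple of sets, whose stabilizer is a tree group. ∎

## Appendix B: Complexity of Evaluating Bounded Programs

We recall how the well-founded model is computed (Charalambidis et al. 2025, Appendices A and B). Under a pair of two-valued interpretations, each expression has a lower and an upper value. An application to an argument of type $\rho$ is evaluated by a meet and a join over the elements of $[\![\rho]\!]$ between the two values of the argument. The operator $A_{\mathsf P}$ takes joins over the rules and over the values of their variables. The model is the limit of
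$$(I_0,J_0)=(\bot,\top),\qquad (I_{m+1},J_{m+1})=\big(\mathrm{lfp}\,A_{\mathsf P}(\cdot,J_m)_1,\ \mathrm{lfp}\,A_{\mathsf P}(I_m,\cdot)_2\big),$$
with the input predicates held at their given values.

*Proof of the upper bound in Theorem 4.* We first check that $|[\![\rho]\!]|$ is polynomial in $\|D\|$ for each $\rho\in\mathrm{Arg}(\sigma)$.

- A type that occurs as an argument in $\sigma$, at any depth, has at most $\|D\|$ elements.
- Since $\sigma$ is higher-order, $\|D\|\ge2^n$. This covers $\iota$ and $\iota\to o$, also in the presence of numerals.
- If $\sigma$ is not monadic, some argument type has at least $\min(2^{n^2},2^{2^n})$ elements. Since $2^{n+1}\ge n^2$, we get $2^{n^2}\le\|D\|^2$, which covers $\iota\to\iota\to o$.

For a fixed $\sigma$-bounded program, interpretations and values of expressions are therefore tables of polynomial size. Every meet or join above has polynomially many terms, so $A_{\mathsf P}$ is computable in polynomial time. The inner and outer iterations change each table entry in one direction only, so each has polynomial length. ∎

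*Proof of Proposition 1.* Let $D_n$ be the database with $n$ individuals in which all input predicates are empty, and fix a $\sigma$-bounded program without numerals. Every argument is an individual or a set. So one application of $A_{\mathsf P}$ is first-order definable over $\mathfrak P(D_n)$ from the current interpretations, and all stages are invariant under $\mathrm{Sym}(A)$.

An orbit of $j$-tuples of sets is specified by the sizes of the $2^j$ cells of their Venn diagram. There are $n^{O(1)}$ such vectors. Boolean operations and quantifiers can be evaluated directly on lists of them, and each strictly monotone iteration has $n^{O(1)}$ steps. Hence the answer of a Boolean program on $D_n$ is computable from $n$ in time $n^{O(1)}$.

By the time hierarchy theorem, some set $Z$ of positive integers is decidable in time $2^{O(n)}$ but not in time $n^{O(1)}$, where $n$ is the value of the input. Since $\|D\|\ge2^n$, the query "$|A|\in Z$" is in PTIME, and no such program defines it. ∎
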